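# The Price of Sketching Rewards in Contextual Batched Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual batched bandit (CBB), policy updating can be accelerated by replacing each action's batch of rewards with a short linear sketch. We determine what this costs in regret. Consider $M$ actions, dimension $d$, batch size $B$, and sketches with $c$ rows that use $D$ row operations per step. Once the horizon $T$ exceeds an explicit polynomial, the minimax regret is $\widetilde\Theta(\sqrt{\kappa MdT})$. The factor $\kappa$ equals $B/c$ for sign-symmetric sketches, which include the standard random projections. It equals $\min\{B/c,d\}$ for sketches that ignore the current contexts, and $\max\{1,\min\{B/c,d/D\}\}$ for arbitrary sketches. In particular, one plain sum per action is better than a random projection with far fewer than $B/d$ rows. We also prove that sketch-and-solve cannot reduce the work of updating by a factor $\rho$ without multiplying the regret by about $\sqrt\rho$. This holds even if the sketches are designed from the contexts at no charge, and uniform subsampling attains the trade-off.

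## 1 Introduction

Contextual bandits model repeated decisions made with side information. In the *contextual batched bandit* (CBB) setting, the decisions are grouped into $N$ episodes of $B$ steps, and rewards arrive when an episode ends. With linear rewards in dimension $d$, the usual ridge regression update takes $O(Bd^2)$ operations to absorb a batch.

Zhang et al. (2023) proposed to speed up such updates by sketching. Their algorithm SPUIR multiplies the contexts and rewards of each action by a sparser Johnson–Lindenstrauss transform (SJLT; Kane and Nelson, 2014) with $c$ rows and $D$ nonzeros per column. It also imputes the rewards of non-executed actions. They report regret $\widetilde O(\sqrt{MdT})$ with a sketch size that does not grow with the batch size.

This kind of sketch changes the feedback itself, because only $c$ linear measurements of an action's rewards survive an episode. Imputed rewards are computed from earlier measurements and cannot restore what was lost. We therefore ask: *what is the best regret attainable from sketched rewards, and which sketch attains it?* Our contributions are as follows.

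(1) We determine the minimax regret, up to logarithmic factors, for three classes of sketches (Table 1).

(2) We show that the plain sum of each action's rewards yields regret $\widetilde O(d\sqrt{MT}+MdB)$ for arbitrary contexts. Every agent based on SJLT has regret $\Omega(\sqrt{TB/c})$, so the rate reported for SPUIR cannot hold for large batches.

(3) We bound the information retained by every sketch that is fast to apply, however it depends on the contexts. This gives a tight trade-off between work and regret, and a new lower bound for sketched least squares.

**Related Work.** Han et al. (2020) analyzed batched linear contextual bandits without sketching, using the layered elimination of Auer (2002) and Chu et al. (2011). We use that technique too. Kuzborskij et al. (2019) and Wen et al. (2026) sketch the covariance matrix in linear bandits but keep the reward statistics exact. Lau et al. (2026) study one bit of feedback per batch for a fixed action set, where the agent can repeat a feature vector and average the results. Contexts remove that option. Summed feedback also appears in reinforcement learning (Efroni et al., 2021; Cohen et al., 2021).

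In regression, the variance inflation $B/c$ of random projections is known (Pilanci and Wainwright, 2016; Raskutti and Mahoney, 2016; Dobriban and Liu, 2019). The first row of Table 1 is its bandit counterpart. The lower bound of Pilanci and Wainwright gives this inflation when the expected projector onto the sketch's row space has norm $O(c/B)$. That condition excludes sums and every deterministic data-dependent sketch with $c\ll B$. We remove it by counting sign patterns of polynomials, a tool that Bartlett et al. (2022) used to prove generalization bounds for learned sketches. Our policy for sums borrows the exponential bonus of Feel-Good Thompson Sampling (T. Zhang, 2022).

## 2 Problem Formulation and Analysis

Write $[x]=\{1,\dots,x\}$, $\|s\|_W=(s^\top Ws)^{1/2}$ and $T=NB\ge2$. Let $P_C$ be the orthogonal projector onto the row space of a matrix $C$. Tildes hide polylogarithmic factors in $MT$.

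There are $M\ge2$ actions, with unknown parameters $\theta_A^*$ in the unit ball of $\mathbb R^d$. The contexts $s_{n,b}$ are arbitrary points of that ball, fixed in advance. The noise variables $\xi_{n,b}$ are independent, centered and 1-sub-Gaussian.

> **Protocol 1 (CBB with sketched rewards).** In episode $n\in[N]$:
> 1. For $b\in[B]$, the agent observes $s_{n,b}$ and executes $A_{n,b}$. The reward $R_{n,b}=\langle\theta^*_{A_{n,b}},s_{n,b}\rangle+\xi_{n,b}$ stays hidden.
> 2. For each action $A$, the agent chooses a matrix $C_A^n$ with $B$ columns. Column $b$ must vanish unless $A_{n,b}=A$.
> 3. The agent receives $C_A^nR^n$ for every $A$, where $R^n=(R_{n,b})_{b\in[B]}$.

The agent keeps all contexts and has unlimited computing power. Let $\mathcal H_n$ be everything it has seen or drawn by the end of episode $n$. Its regret is

$$\mathrm{Reg}=\mathbb E\sum_{n,b}\Big[\max_A\langle\theta_A^*,s_{n,b}\rangle-\langle\theta^*_{A_{n,b}},s_{n,b}\rangle\Big].$$

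An *operation* forms a real linear combination of two inputs or earlier results. A matrix $C$ *uses $v$ operations* if $x\mapsto Cx$ can be computed by $v$ of them, each output being zero, an input or a result.

Given integers $1\le D\le c\le B$, we require each sketch to have at most $c$ rows and to use at most $DB$ operations. Matrices with $D$ nonzeros per column qualify. Subsampled Hadamard transforms need only $D=O(\log B)$, and $D=c$ allows every matrix with $c$ rows. We compare three classes of sketches.

- **Sign-symmetric.** Given $\mathcal H_{n-1}$ and the current contexts and actions, the law of each $C_A^n$ is unchanged by flipping the signs of columns. Examples are SJLT, CountSketch, and Gaussian and randomized Hadamard sketches. Row sampling is also included, because attaching random signs to sampled rows loses nothing.
- **Oblivious.** The sketches are functions of $\mathcal H_{n-1}$, the current action sequence and fresh randomness.
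- **Arbitrary.** The sketches may also depend on the current contexts.

The following observation motivates looking beyond the first class. Its proof is in Appendix A.

**Theorem 1.** *Every agent with sign-symmetric sketches has $\mathrm{Reg}\ge\frac1{12}\sqrt{TB/c}$ on some instance with a constant context, even if it is given one free initial episode. With rewards restricted to $[-1,1]$, the bound is $\Omega\big(\sqrt{TB/(c\ln T)}\big)$.*

SPUIR is such an agent for every imputation rate and discount. Fix $d$ and $M$, take the recommended $B\asymp\sqrt{T/d}$, and let $c$ be polylogarithmic in $T$. Its regret is then $\widetilde\Omega(T^{3/4})$, which rules out the rate in Remark 4 of Zhang et al. (2023). Since the context is constant, the conclusion also holds for regret against the best fixed action.

Here the random signs cancel a signal that a plain sum would preserve. When contexts vary, however, a sum also cancels signal. The next section shows how much can be saved.

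## 3 Policy Updating from Sketched Rewards

**Layered Policy.** Let $L=\lceil\log_2T\rceil$ and $\beta=1+\sqrt{2\ln(2MLT^2)}$. For each action $A$ and layer $\ell\in[L]$, maintain a matrix $W_{A,\ell}$ and a vector $p_{A,\ell}$, initially $I_d$ and $0$. Put $\hat\theta_{A,\ell}=W_{A,\ell}^{-1}p_{A,\ell}$. These quantities stay fixed during an episode.

> **Algorithm 1.** On context $s$, set $\mathcal A_1=[M]$. For $\ell=1,\dots,L$:
> 1. If some $A\in\mathcal A_\ell$ has $\beta\|s\|_{W_{A,\ell}^{-1}}>2^{-\ell}$, execute the first such action, give the step label $\ell$, and stop.
> 2. Otherwise, let $\mathcal A_{\ell+1}$ consist of the $A\in\mathcal A_\ell$ for which $\langle\hat\theta_{A,\ell},s\rangle$ is within $2^{1-\ell}$ of its maximum over $\mathcal A_\ell$.
>
> If no layer stops, execute the first action of $\mathcal A_{L+1}$ and leave the step unlabeled.

At the end of an episode, consider a pair $(A,\ell)$ and drop its subscripts. Let $S\in\mathbb R^{m\times d}$ and $R\in\mathbb R^m$ hold the contexts and rewards of the steps with action $A$ and label $\ell$. The update is

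$$W\leftarrow W+S^\top PS,\qquad p\leftarrow p+S^\top PR,\tag{1}$$

where the projector $P$ comes from one of two sketches.

**Block Sampling.** Split $[B]$ into $\lceil B/c\rceil$ fixed blocks of size at most $c$, and choose one uniformly. Each action's sketch selects its steps in that block, with independent random signs. Then $P$ is the coordinate projector onto the selected rows of $S$. This sketch is both sign-symmetric and oblivious.

**Principal Sketch.** Choose one layer uniformly, and set $P=0$ for all other layers. For the chosen layer and each action, the rows of the sketch are orthonormal eigenvectors of $SW^{-1}S^\top$ for its $\min\{D,m\}$ largest eigenvalues, extended by zeros. Then $P$ projects onto their span. This sketch has at most $D$ rows and uses at most $DB$ operations.

**Policy for Plain Sums.** Suppose $A$ is executed $m_{n,A}$ times in episode $n$. Let $x_{n,A}$ and $y_{n,A}$ be the sums of its contexts and of its rewards. Starting from $(W_A,p_A)=(I_d,0)$, update whenever $m_{n,A}>0$ by

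$$W_A\leftarrow W_A+x_{n,A}x_{n,A}^\top/m_{n,A},\qquad p_A\leftarrow p_A+x_{n,A}y_{n,A}/m_{n,A}.$$

The usual analysis of upper confidence bounds does not apply, since uncertain contexts can cancel in $x_{n,A}$. What is needed is one parameter that is optimistic for the whole episode, chosen before its contexts arrive. We obtain a substitute by favoring parameters that would have been optimistic in past episodes.

Let $W_A^n$ and $\hat\theta_A^n$ be the values of $W_A$ and $W_A^{-1}p_A$ at the start of episode $n$. Let $\Theta$ be the product of $M$ unit balls, and define

$$\beta_0=1+\sqrt{d\ln(1+T)+2\ln(MT)},\qquad F_n(\theta)=\sum_b\max_A\langle\theta_A,s_{n,b}\rangle,$$

$$\Theta_n=\big\{\theta\in\Theta:\ \|\theta_A-\hat\theta_A^i\|_{W_A^i}\le\beta_0+1\text{ for all }A\text{ and all }i\le n\big\}.$$

> **Algorithm 2.** In episode $n$:
> 1. Draw $\theta^n$ from the density $\pi_n\propto\exp\big(\frac1{4B}\sum_{i<n}F_i\big)$ on $\Theta_n$. If $\Theta_n$ has zero volume, let $\pi_n$ be the point mass at $0$.
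> 2. On each context $s$, execute the first maximizer of $\langle\theta_A^n,s\rangle$.
> 3. Receive the sums $y_{n,A}$ and update.

## 4 Theoretical Analysis

We first bound the information that a sketch retains, and then give the minimax regret. Proofs are in Appendix B. For a design matrix $Z$ and standard Gaussian noise, $\|P_CZ\|_F^2$ is the trace of the Fisher information left after sketching. If $Z$ has $B$ unit rows, it equals $B$ without sketching.

**Theorem 2 (Information Retained by a Sketch).** *Let $Z$ be uniform on $\{\pm k^{-1/2}\}^{B\times k}$.*

*(i) If $C$ has at most $c$ rows and its law given $Z$ is sign-symmetric, then $\mathbb E\|P_CZ\|_F^2\le c$. This also holds for every fixed $Z$ with unit rows.*

*(ii) For a fixed finite family $\mathcal F$ of matrices with at most $c$ rows,*
$$\mathbb E\max_{C\in\mathcal F}\|P_CZ\|_F^2\le2c+4k^{-1}\ln|\mathcal F|.$$

*(iii) There is an absolute constant $C_0\ge1$ such that the following holds for $T\ge B$ with probability at least $1-1/T$. Simultaneously for all $r$ and $v$, every matrix $C$ with $r$ rows that uses $v$ operations satisfies*
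$$\|P_CZ\|_F^2\le C_0(r+v/k)\ln(2T).$$

Part (iii) needs no bound on the precision of the coefficients or the conditioning of $C$.

**Table 1.** The price $\kappa$ of sketching, and the logarithmic factor $\Lambda$ in the lower bound.

| Class | $\kappa$ | $\Lambda$ | Attained by |
|---|---|---|---|
| Sign-symmetric | $B/c$ | $1$ | block sampling |
| Oblivious | $\min\{B/c,\ d\}$ | $\ln M$ | block sampling or plain sums |
| Arbitrary | $\max\{1,\min\{B/c,\ d/D\}\}$ | $\ln T$ | block sampling or the principal sketch |

**Theorem 3 (Minimax Regret).** *Let $d\ge4$, fix a class in Table 1, and let $\mathrm{Reg}^*$ be the minimax regret over agents in that class.*

*(a) For every $T$, $\ \mathrm{Reg}^*=\widetilde O\big(\sqrt{\kappa MdT}+MdB\big)$.*

*(b) If $T\ge9\kappa d^2$, then $\mathrm{Reg}^*=\Omega\big(\sqrt{\kappa dT/\Lambda}\big)$. If $T\ge9\kappa^3M^5d^2$, then $\mathrm{Reg}^*=\Omega\big(\sqrt{\kappa MdT/\Lambda}\big)$.*

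*Hence $\mathrm{Reg}^*=\widetilde\Theta(\sqrt{\kappa MdT})$ whenever $T\ge\max\{9\kappa^3M^5d^2,\ MdB^2/\kappa\}$.*

**Remark 1 (Necessary Sketch Size).** Up to logarithmic factors, the unsketched rate is preserved exactly when $\kappa\approx1$. For random projections this requires $c\approx B$. A context-dependent dense sketch needs only $\min\{d,B\}$ rows, and no sketch can manage with substantially fewer.

**Remark 2 (A Plateau).** Among oblivious sketches, one row is as good as $B/d$ rows, up to logarithmic factors. The same holds for context-dependent sketches with one nonzero per column. Thus clustering each action's contexts into $B/d$ groups does not improve the minimax rate of a single sum.

**Remark 3 (Scope).** For bounded $M$, the bounds already match when $T\ge9\kappa d^2$ and $B=O(\sqrt{T/d})$. We do not determine the dependence on $M$ between the two thresholds in (b), and we do not claim that the term $MdB$ is optimal. Algorithm 1 runs in polynomial time. We make no such claim for the sampling step of Algorithm 2.

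## 5 Extensions

We consider two further questions.

**RQ1 (Total Work):** *Can an agent do better by spending its sketching budget unevenly?*

**RQ2 (Regression):** *Does the limitation persist without exploration?*

**Trade-off between Work and Regret.** For RQ1, remove the limits $c$ and $D$, and let the agent choose all sizes adaptively. A sketch with $r$ rows and $v$ operations is charged *work* $vd+rd^2$. This is the cost of sketching the contexts and forming their Gram matrix, as in the accounting of Zhang et al. (2023). Designing the sketch is free. Keeping all the data takes total work $Td^2$.

**Theorem 4 (Work and Regret).** *Let $d\ge4$, $1\le\rho\le B$ and $T\ge9\rho M^5d^2$. An agent whose expected total work is at most $Td^2/\rho$ on every instance has worst-case regret $\Omega\big(\sqrt{\rho MdT/\ln T}\big)$. Algorithm 1 with unsigned block sampling and $c=\lfloor B/\rho\rfloor$ meets this budget and has regret $\widetilde O(\sqrt{\rho MdT}+MdB)$.*

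For long horizons, the optimal product of work and squared regret is therefore $\widetilde\Theta(Md^3T^2)$ throughout this range of budgets. The statement concerns sketch-and-solve. It does not bound the running time of methods that keep exact gradients, such as the iterative Hessian sketch of Pilanci and Wainwright (2016).

**Application to Least Squares.** For RQ2, let $X$ be uniform on $\{\pm1\}^{B\times d}$ and let $y=X\theta+\xi$ with standard Gaussian noise. For $B\gg d$, unsketched least squares has squared error of order $d/B$.

**Theorem 5 (Data-Dependent Sketches in Regression).** *Let $1\le\rho\le B$, and let $C$ be any randomized function of $X$ with work at most $Bd^2/\rho$. Every estimator based on $(X,C,Cy)$ satisfies*
$$\sup_\theta\mathbb E\|\hat\theta-\theta\|_2^2=\Omega\Big(\frac{\rho\,d}{B\ln(2B)}\Big).$$

## 6 Conclusion

Sketching the rewards of a batch has a price in regret, which we have determined for three classes of sketches. For a fixed number of rows, a plain sum or a context-dependent sketch can be far better than a random projection. For a fixed amount of sketch-and-solve work, no sketch improves on the worst-case regret of uniform subsampling by more than logarithmic factors.

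## Appendix A: Proof of Theorem 1

All our lower bounds use the following Assouad-type lemma.

**Lemma 1.** *Let $\sigma$ be uniform on $\{\pm1\}^{K\times k}$ and independent of the contexts, and let the noise be standard Gaussian. Suppose that the mean reward of action $j\le K$ is a known function of the context plus $\varepsilon\langle\sigma_j,z\rangle$, where $z\in\mathbb R^k$ is also a function of the context. Suppose that the other actions' rewards do not depend on $\sigma$. Let $Z^n$ have rows $z_{n,b}$, and put $P_j^n=P_{C_j^n}$. Then, for every $n\le N$,*

$$\mathbb E\big\|\mathbb E[\sigma\mid\mathcal H_n]\big\|_F^2\le\varepsilon^2\mathcal I,\qquad\text{where }\ \mathcal I=\mathbb E\sum_{n'\le N}\sum_{j\le K}\|P_j^{n'}Z^{n'}\|_F^2.$$

*Proof.* By Jensen's inequality it suffices to take $n=N$. Fix an entry $(j,i)$, and let $\sigma'$ be $\sigma$ with that entry replaced by zero. Write $\mathbb P_\sigma$ for the law of $\mathcal H_N$ under $\sigma$. Then

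$$\mathbb E\big[\mathbb E[\sigma_{ji}\mid\mathcal H_N]^2\big]\le2I(\sigma_{ji};\mathcal H_N)\le2I(\sigma_{ji};\mathcal H_N\mid\sigma')\le2\,\mathbb E\,\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'}).$$

The first step is Pinsker's inequality, and the second uses independence of the entries. The third holds because mutual information is at most the average divergence to any reference law.

The divergence between $\mathcal N(C\mu,CC^\top)$ and $\mathcal N(C\mu',CC^\top)$ is $\frac12\|P_C(\mu-\mu')\|_2^2$. Sketches of different actions involve disjoint noise variables. By the chain rule, the right side above equals $\varepsilon^2\mathbb E\sum_n\|P_j^nZ^ne_i\|_2^2$. Sum over $(j,i)$. ∎

*Proof of Theorem 1.* Let every context be $e_1$. Set $\theta_1^*=\varepsilon\sigma e_1$ for a uniform sign $\sigma$, with $\varepsilon=1/(2\sqrt{c(N+1)})$, and set the other parameters to zero.

Counting the free episode, Theorem 2(i) gives $\mathcal I\le c(N+1)$. By Lemma 1, the posterior mean $\bar\sigma$ satisfies $\mathbb E|\bar\sigma|\le1/2$ at all times. Each step has conditional regret at least $\varepsilon(1-|\bar\sigma|)/2$. Hence the regret averaged over $\sigma$ is at least $T\varepsilon/4\ge\frac1{12}\sqrt{TB/c}$.

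For bounded rewards, clip the noise to $[-a,a]$ with $a=\sqrt{6\ln(2T)}$. There are at most $2T$ noise variables, so the run changes with probability at most $4T(2T)^{-3}\le1/8$. The realized regret lies in $[0,T\varepsilon]$, so its mean remains at least $T\varepsilon/8$. Finally, divide all rewards by $1+a$. This rescaling commutes with sketching and divides the regret by $1+a$. ∎

## Appendix B: Proofs for Sections 4 and 5

### B.1 Proof of Theorem 2

**(i)** For a diagonal sign matrix $E$ we have $P_{CE}=EP_CE$. Thus $\mathbb E[P_C\mid Z]$ is diagonal, with trace at most $c$. The claim follows because $\|P_CZ\|_F^2=\operatorname{tr}(P_CZZ^\top)$ and $ZZ^\top$ has unit diagonal.

**(ii)** Fix a projector $P$ of rank $r$. For a uniform sign vector $\zeta$ and an independent standard Gaussian vector $g$,

$$\mathbb Ee^{\|P\zeta\|^2/4}=\mathbb Ee^{\langle Pg,\zeta\rangle/\sqrt2}\le\mathbb Ee^{\|Pg\|^2/4}=2^{r/2}.$$

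The $k$ columns of $Z$ are independent, so

$$\mathbb E\exp\big(\tfrac k4\|PZ\|_F^2\big)\le e^{rk/2}.\tag{2}$$

Sum (2) over $\mathcal F$ and apply Jensen's inequality.

**(iii)** Assume $C\ne0$. Delete dependent rows, so that $C$ has full row rank and $1\le r\le B$. Every such matrix can be computed with $rB$ operations, so we may assume $v\le B^2$. Adding dummy operations to make $v\ge r$ changes $r+v/k$ by a factor of at most two.

The map $C\mapsto P_C$ is not uniformly continuous, so discretizing the coefficients would not suffice. We use Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995):

> If $m\ge t$, then $m$ real polynomials of degree at most $q\ge1$ in $t$ variables realize at most $(8eqm/t)^t$ sign vectors in $\{-1,0,1\}^m$.

Fix $r$ and $v$. A *wiring* specifies the two arguments of each operation and the $r$ outputs. There are at most $(B+v)^{2v+r}\le(2B^2)^{3v}$ wirings. For a fixed wiring, the entries of $C$ are polynomials of degree at most $v$ in the $2v$ coefficients. Moreover,

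$$P_C=Q/f,\qquad f=\det(CC^\top)>0,\qquad Q=C^\top\operatorname{adj}(CC^\top)\,C,$$

where $f$ and the entries of $Q$ have degree at most $2rv$. Consider the polynomials

$$Q_{ab}-\tau f,\qquad a,b\in[B],\quad\tau\in B^{-2}\mathbb Z\cap[-1,1].$$

There are $m=B^2(2B^2+1)\ge2v$ of them, so they realize at most $(8erm)^{2v}$ sign vectors.

Suppose two full-rank matrices $C$ and $C'$ have the same wiring and sign vector. Entries of projectors lie in $[-1,1]$, so $P_C$ and $P_{C'}$ differ entrywise by at most $B^{-2}$. The entries of $ZZ^\top$ also lie in $[-1,1]$, which gives

$$\big|\,\|P_CZ\|_F^2-\|P_{C'}Z\|_F^2\,\big|\le1\quad\text{for every }Z.$$

Choose one full-rank representative for each wiring and sign vector that admits one. This gives a deterministic family $\mathcal F_{r,v}$ with $\ln|\mathcal F_{r,v}|=O(v\ln(2B))$.

By (2) and Markov's inequality, a representative has $\|P_CZ\|_F^2>2r+4u/k$ with probability at most $e^{-u}$. Take $u=\ln(|\mathcal F_{r,v}|B^3T)$, and apply a union bound over the representatives and the at most $B^3$ pairs $(r,v)$. With probability at least $1-1/T$, every $C$ satisfies

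$$\|P_CZ\|_F^2\le1+2r+4u/k=O\big((r+v/k)\ln(2T)\big).\qquad∎$$

### B.2 Proof of Theorem 3(a): Algorithm 1

We prove the bound with $\kappa=B/c$ for block sampling and with $\kappa=\max\{1,d/D\}$ for the principal sketch.

**Confidence bounds.** Give each step an independent noise copy for each label, and one more for the unlabeled case. Use the copy that matches the step's label. This does not change the law of the process.

Condition on the agent's randomness. We claim that the steps labeled $\ell$, their actions, and the matrices $W$ and $P$ of layer $\ell$ are functions of the noise copies of layers below $\ell$. This follows by induction on $\ell$ and then on the episode. The lower layers determine whether a step reaches layer $\ell$, and with which active set. The decision to stop there, and the projectors, additionally use only the matrices $W_{A,\ell}$. The updates of those matrices involve no rewards.

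Now condition also on the noise of the lower layers. For a fixed pair $(A,\ell)$, update (1) gives

$$\langle\hat\theta-\theta_A^*,s\rangle=-s^\top W^{-1}\theta_A^*+s^\top W^{-1}\sum_iS_i^\top P_i\xi_i,$$

where $i$ ranges over past episodes. The first term is at most $\|s\|_{W^{-1}}$ in absolute value. The second is sub-Gaussian with variance proxy $s^\top W^{-1}(W-I)W^{-1}s\le\|s\|_{W^{-1}}^2$. By a union bound, with probability at least $1-1/T$,

$$|\langle\hat\theta_{A,\ell}-\theta_A^*,s\rangle|\le\beta\|s\|_{W_{A,\ell}^{-1}}$$

for all actions and layers and for the context $s$ of every step.

On this event, an optimal action is never eliminated, and every action in $\mathcal A_{\ell+1}$ has gap at most $4\cdot2^{-\ell}$. A step labeled $\ell$ therefore costs at most $8\cdot2^{-\ell}$. An unlabeled step costs at most $4/T$.

**Counting labels.** Fix $(A,\ell)$ and an episode, and put $\tau=4^{-\ell}/\beta^2$. Each of the $m$ diagonal entries of $SW^{-1}S^\top$ exceeds $\tau$. The increase $\Delta$ of $\ln\det W$ in (1) satisfies

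$$\Delta\ge\ln(1+t)\ge\tfrac12\min\{1,t\},\qquad t=\operatorname{tr}(PSW^{-1}S^\top).$$

Let $\mathbb E'$ denote expectation over this episode's sketch.

- Block sampling selects $X\le c$ of the $m$ rows, with $\mathbb E'X\ge mc/(2B)$. Also $\min\{1,t\}\ge\min\{1,X\tau\}\ge X/(c+1/\tau)$.
- The principal sketch selects layer $\ell$ with probability $1/L$. In that case $t\ge m\tau/\kappa$, because $SW^{-1}S^\top$ has rank at most $d$. Hence $\min\{1,t\}\ge m/(B+\kappa/\tau)$.

In both cases, $m\le4L(B+\kappa/\tau)\,\mathbb E'\Delta$.

We always have $\ln\det W\le d\ln(1+T)$. Put $G=4LMd\ln(1+T)$. Summing over episodes and actions, the expected number of steps labeled $\ell$ is at most $\min\{T,\ GB+G\kappa\beta^24^\ell\}$. Using $\min\{x,y+z\}\le y+\sqrt{xz}$, we obtain

$$\mathrm{Reg}\le8GB+8L\beta\sqrt{G\kappa T}+6=\widetilde O\big(\sqrt{\kappa MdT}+MdB\big).\qquad∎$$

### B.3 Proof of Theorem 3(a): Algorithm 2

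We prove the bound with $\kappa=d$. Together with B.2, this covers every entry of Table 1.

We use Theorem 2 of Abbasi-Yadkori et al. (2011). For ridge regression with regularizer $I$, predictable regressors, conditionally 1-sub-Gaussian noise and $\|\theta^*\|_2\le1$, it states that with probability at least $1-\delta$, at all times,

$$\|\hat\theta-\theta^*\|_W\le1+\sqrt{\ln\det W+2\ln(1/\delta)}.$$

Apply it to the pairs $(x_{n,A},y_{n,A})/\sqrt{m_{n,A}}$ with $\delta=1/(MT)$, noting that $W_A^n\preceq(1+T)I$. We obtain an event $\mathcal E$ of probability at least $1-1/T$ on which $\|\hat\theta_A^n-\theta_A^*\|_{W_A^n}\le\beta_0$ for all $A$ and all $n\le N+1$.

**From regret to prediction error.** Let $x_{n,A}(\theta)$ be the context sums that the greedy policy for $\theta$ would produce in episode $n$. Let $\mathrm{reg}_n(\theta)\ge0$ be that policy's regret in the episode, and put

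$$\mathrm{err}_n(\theta)=\sum_A\langle\theta_A-\theta_A^*,x_{n,A}(\theta)\rangle,\qquad Y_n(\theta)=F_n(\theta)-F_n(\theta^*).$$

Then $Y_n=\mathrm{err}_n-\mathrm{reg}_n$ and $|Y_n|\le2B$. Since $e^y-1\le y+|y|/2$ for $|y|\le1/2$,

$$e^{Y_n/(4B)}-1\le\frac{3|\mathrm{err}_n|-\mathrm{reg}_n}{8B}.\tag{3}$$

Let $\Phi_n$ be the integral of $\exp\big(\frac1{4B}\sum_{i<n}Y_i\big)$ over $\Theta_n$, with respect to the uniform probability measure on $\Theta$. Clearly $\Phi_1\le1$.

Consider the set $(1-\frac1{4T})\theta^*+\frac1{4T}\Theta$, which has measure $(4T)^{-Md}$. Its points satisfy $\|\theta_A-\theta_A^*\|_2\le1/(2T)$ for every $A$, and hence $|\sum_nY_n|\le1/2$. On $\mathcal E$ they lie in $\Theta_{N+1}$, because $\sqrt{1+T}/(2T)\le1$. Thus, on $\mathcal E$,

$$\ln\Phi_{N+1}\ge-Md\ln(4T)-1.$$

The sets $\Theta_n$ decrease, so $\ln(\Phi_{n+1}/\Phi_n)\le\int(e^{Y_n/(4B)}-1)\,d\pi_n$. Summing and using (3), we have on $\mathcal E$

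$$\sum_n\int\mathrm{reg}_n\,d\pi_n\le3\sum_n\int|\mathrm{err}_n|\,d\pi_n+8B\big(Md\ln(4T)+1\big).$$

The left side is always at most $2T$, and $\theta^n$ has conditional law $\pi_n$. Taking expectations gives

$$\mathrm{Reg}\le3\,\mathbb E\sum_n|\mathrm{err}_n(\theta^n)|+8B\big(Md\ln(4T)+1\big)+2.\tag{4}$$

**Bounding the prediction error.** For pairs with $m_{n,A}>0$, put $w_{n,A}=\|x_{n,A}\|_{(W_A^n)^{-1}}/\sqrt{m_{n,A}}$. The update multiplies $\det W_A$ by $1+w_{n,A}^2$, so

$$\sum_{n,A}\min\{1,w_{n,A}^2\}\le H:=2Md\ln(1+T).$$

At most $H$ pairs have $w_{n,A}>1$, and each contributes at most $2B$ to the total error. On $\mathcal E$, every other pair contributes at most $(2\beta_0+1)\sqrt{m_{n,A}}\,w_{n,A}$. By Cauchy–Schwarz and $\sum_{n,A}m_{n,A}=T$,

$$\mathbb E\sum_n|\mathrm{err}_n(\theta^n)|\le2BH+(2\beta_0+1)\sqrt{TH}+2.$$

Substituting into (4) gives $\mathrm{Reg}=\widetilde O(d\sqrt{MT}+MdB)$. ∎

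### B.4 Proof of Theorem 3(b)

**Construction.** Let $k=d-3\ge d/4$. Fix $K\in[M-1]$ and a number $h\ge1$ with $T\ge9hK^5k^2$. Put

$$\varepsilon=\tfrac14\sqrt{hKk/T},\qquad g=\frac1{12K^2},$$

so that $\varepsilon\sqrt k\le g$. Draw $\sigma$ uniformly from $\{\pm1\}^{K\times k}$. With $u_j=j/K$, set

$$\theta_j^*=\big(-u_j^2/3,\ 2u_j/3,\ -1/3,\ 2\varepsilon\sigma_j\big)\quad(j\le K),\qquad\theta_j^*=0\quad(j>K).$$

Each episode independently receives a uniform type $j_n\in[K]$. Its contexts are $s_{n,b}=\frac12(1,u_{j_n},u_{j_n}^2,z_{n,b})$, where the $z_{n,b}$ are independent and uniform on $\{\pm k^{-1/2}\}^k$. The noise is standard Gaussian.

All parameters and contexts lie in the unit ball and can be drawn in advance. It therefore suffices to bound the regret averaged over this construction.

The mean reward of action $j\le K$ is

$$-\tfrac16(u_j-u_{j_n})^2+\varepsilon\langle\sigma_j,z_{n,b}\rangle,$$

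which is at most $-g$ if $j\ne j_n$. Call a step *stray* if its action lies in $[K]\setminus\{j_n\}$, and let $\nu$ be the expected number of stray steps. With $\mu=\varepsilon\langle\sigma_{j_n},z_{n,b}\rangle$, the regret of a step is at least

$$\big(\mu_+-\mu\mathbf 1\{A_{n,b}=j_n\}\big)+g\mathbf 1\{\text{stray}\}.$$

Both terms are nonnegative. In particular, $\mathrm{Reg}\ge g\nu$.

**Little information forces regret.** The variable $\mu/\varepsilon$ is symmetric, with second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E\mu_+\ge\varepsilon/(2\sqrt3)$.

Let $\bar\sigma=\mathbb E[\sigma\mid\mathcal H_{n-1}]$. The current contexts and the agent's fresh randomness are independent of $(\sigma,\mathcal H_{n-1})$. By symmetry of $z_{n,b}$, Cauchy–Schwarz and Lemma 1,

$$\mathbb E\big[\mu\mathbf 1\{A_{n,b}=j_n\}\big]\le\varepsilon\,\mathbb E\langle\bar\sigma_{j_n},z_{n,b}\rangle_+\le\frac\varepsilon2\sqrt{\frac{\mathbb E\|\bar\sigma\|_F^2}{Kk}}\le\frac{\varepsilon^2}2\sqrt{\frac{\mathcal I}{Kk}}.$$

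Consequently,

$$\mathcal I\le\frac{2T}h\quad\Longrightarrow\quad\mathrm{Reg}\ge\frac{T\varepsilon}2\Big(\frac1{\sqrt3}-\frac{\sqrt2}4\Big)\ge\frac{T\varepsilon}{12}=\frac{\sqrt{hKkT}}{48}.\tag{5}$$

**Bounding the information.** The quantity $\mathbb E\|P_{j_n}^nZ^n\|_F^2$ is at most $B$. Theorem 2 gives the following further bounds, none of which depends on $\varepsilon$.

- For sign-symmetric sketches, it is at most $c$.
- For oblivious sketches, condition on $\mathcal H_{n-1}$, the type $j_n$ and the sketch's fresh randomness. These are independent of $Z^n$, and they leave at most $M^B$ possible sketches, one per action sequence. The bound is $2c+4B\ln M/k$.
- For arbitrary sketches, it is at most $C_0(c+DB/k)\ln(2T)+1$. The last term accounts for the failure event in Theorem 2(iii).

In each case we can therefore choose $h\in[1,\kappa]$, with $h=\Omega(\kappa/\Lambda)$, such that the quantity is at most $B/h$. For $j\ne j_n$, the term $\|P_j^nZ^n\|_F^2$ is at most the number of executions of $j$ in the episode. Hence

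$$\mathcal I\le T/h+\nu.$$

If $T\ge9\kappa d^2$, take $K=1$. Then $\nu=0$, and (5) gives the first claim.

If $T\ge9\kappa^3M^5d^2$, take $K=M-1$. When $\nu\le T/h$, (5) applies again. Otherwise $\mathrm{Reg}\ge gT/h\ge T\varepsilon/12$, where the last inequality is equivalent to $T\ge h^3K^5k/16$. This proves the second claim. ∎

### B.5 Proofs of Theorems 4 and 5

*Theorem 4.* Use the construction of B.4 with $K=M-1$ and $h=\max\{1,\ \rho/(5C_0\ln(2T))\}$.

Since $k\ge d/4$, a sketch with $r$ rows and $v$ operations has $r+v/k\le4(vd+rd^2)/d^2$. Theorem 2(iii) covers all sizes simultaneously, and $\sum_j\|P_j^nZ^n\|_F^2\le B$ always holds. Therefore

$$\mathcal I\le\min\big\{T,\ 4C_0\ln(2T)\,T/\rho+1\big\}\le T/h,$$

and (5) gives the lower bound.

For the upper bound, unsigned block sampling uses no operations and at most $c$ rows per episode over all actions. Its total work is at most $Ncd^2\le Td^2/\rho$. The signs play no role in B.2, which applies with $\kappa=B/c\le2\rho$. ∎

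*Theorem 5.* Apply Lemma 1 with $N=K=1$, $k=d$, $Z=X/\sqrt d$ and $\theta=\varepsilon\sigma/\sqrt d$. The lemma uses no bound on the norm of the parameter.

Theorem 2(iii) with $T=B$ gives $\mathcal I\le J:=C_0B\ln(2B)/\rho+1$. Choose $\varepsilon^2=d/(2J)$. The posterior mean then satisfies $\mathbb E\|\bar\sigma\|_2^2\le d/2$, so the Bayes risk is

$$\frac{\varepsilon^2}d\big(d-\mathbb E\|\bar\sigma\|_2^2\big)\ge\frac d{4J}=\Omega\Big(\frac{\rho\,d}{B\ln(2B)}\Big).\qquad∎$$
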